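\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathsf M}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{\textbf{Beyond Identifiability: Undecidability of Rooted Motif Orderings in Rank-Three Graphon Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every rooted motif ranks the latent positions of a graphon by its density. Sogan and Rebafka proposed to select a representative of the graphon along which the densities of a finite family of motifs increase together. We ask when such an ordering exists regardless of the family, that is, when all rooted motifs agree with the degree. This always holds in rank one. We prove that it is undecidable for positive polynomial graphons of rank at most three with strictly increasing degree. The undecidability survives perturbation. From a Turing machine we compute an open ball of graphons in the \(C^1\) norm. If the machine runs forever, all rooted motif densities of all graphons in the ball are strictly increasing. If it halts, a single motif contradicts the degree throughout the ball. Consequently, the size of the first contradicting motif has no computable bound, and every algorithmically verifiable sufficient condition for agreement misses an open set of graphons on which agreement holds. The question is also undecidable for stochastic block models of rank at most three. The proof is a reduction from the subgroup tests used to refute the Aldous--Lyons conjecture.
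\end{abstract}

\section{Introduction}

A graphon describes a dense random graph through the probabilities with which latent positions connect \citep{Lovasz2012}. Since the positions can be relabelled without changing the model, it is common to arrange them by expected degree \citep{Bickel2009,Chan2014}. Such an arrangement need not be unique, and it need not exist \citep{Janson2019}. \citet{Sogan2026} describe a position instead by its \emph{rooted motif signature}, the list of densities of edges, triangles and other subgraphs rooted there. They use signatures both to distinguish positions and to order them. For the second purpose, they fix a finite family of motifs and ask for a representative along which all densities in the family increase together.

Equality of signatures is well understood. After a suitable standardization of the graphon, two positions have the same rooted densities exactly when an automorphism maps one to the other \citep{LS2015}. The use of signatures for ordering raises a question that does not seem to have been asked: \emph{for which graphons does the ordering survive every enlargement of the motif family?} For such a graphon, saying that one position is better connected than another does not depend on the motif used to measure it. It is sufficient that the connectivity profiles increase pointwise. By analogy with the case of equality, one might expect an exact criterion of a similar kind, at least in low rank.

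In this work, we show that no effective criterion exists. The question is undecidable for graphons
\[
W(u,v)=P_0(u)P_0(v)-\kappa P_1(u)P_1(v)+\kappa P_2(u)P_2(v),
\]
where \(P_0,P_1,P_2\) are polynomials with rational coefficients and \(\kappa>0\) is rational. This holds even when \(W\) is positive and has strictly increasing degree, so that identifiability is not an issue. It also holds when the algorithm is given a neighborhood of \(W\) on which the answer is guaranteed to be constant.

The closest earlier results concern inequalities between fixed motifs that are to hold in all graphons. \citet{Hatami2011} proved that their validity is undecidable, and \citet{Blekherman2022} extended this to weighted kernels. For graphons, that problem becomes decidable as soon as a positive additive error is tolerated, and every valid inequality then has a sum-of-squares certificate \citep{LS2012}. In our problem the graphon is fixed, the motif varies, and a tolerance does not help. Criteria for one finite graph to dominate another in all homomorphism counts are given by \citet{aCampo2020}, and graphs on which centrality indices agree are studied by \citet{Schoch2017}. \citet{Dharmawan2026} show that identifying rank-two block models can require motifs whose size grows linearly with the number of blocks. For ordering in rank three, the required size exceeds every computable bound.

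The source of undecidability in our proof is the theorem of \citet{BCLV,BCV} on finite actions of free groups, which we use as a black box. That partition functions contain the local statistics of a bounded-degree graph is an idea of \citet{BCKL2013}. Our contribution is to read arbitrary subgroup tests from a positive kernel of rank three, while controlling motifs of unbounded degree and keeping all other latent positions in order.

\section{Preliminaries}

\subsection{Graphons and rooted motifs}

A graphon is a measurable symmetric map \(W:[0,1]^2\to[0,1]\). Its rank is that of its integral operator. Two graphons are weakly equivalent if they have the same homomorphism density \(t(H,\cdot)\) for every finite simple graph \(H\). We call \(W\) \emph{polynomial} if it is a polynomial with rational coefficients; algorithms receive the list of these coefficients. For a symmetric continuously differentiable function we put \(\|W\|_{C^1}=\|W\|_\infty+\|\partial_1W\|_\infty\).

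A \emph{motif} is a finite connected simple graph \(F\) with at least one edge and a root \(r\). Its rooted density is
\[
t_F(u)=\int\prod_{\{x,y\}\in E(F)}W(u_x,u_y)\prod_{x\ne r}du_x,\qquad u_r=u.
\]
Components without the root would only contribute constant factors. The rooted edge gives the degree function \(g\). A stochastic block model with proportions \(\pi\) and connectivity matrix \(B\) is a step graphon, and we write \(t_F(a)\) for the value of \(t_F\) on block \(a\).

\subsection{Ordered representations}

\begin{definition}[\citealp{Sogan2026}]
Let \(\mathcal F\) be a family of motifs. A \emph{strictly \(\mathcal F\)-signature ordered representation} of \(W\) is a weakly equivalent graphon in which almost every pair \(u<v\) satisfies \(t_F(u)\le t_F(v)\) for all \(F\in\mathcal F\), with at least one strict inequality.
\end{definition}

When the degree already orders the positions, a change of representative is of no help.

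\begin{proposition}\label{prop:monotone}
Let \(W\) be continuous with strictly increasing degree, and let \(\mathcal F\) be a finite or infinite family containing the rooted edge. Then \(W\) has a strictly \(\mathcal F\)-signature ordered representation if and only if \(t_F\) is nondecreasing for every \(F\in\mathcal F\).
\end{proposition}

\subsection{Subgroup tests}

Let \(\Gamma\) be a finitely generated free group, and let \(\Gamma_R\) be its set of elements of length at most \(R\). A \emph{subgroup test} \(\mathcal T\) consists of \(\Gamma\), an integer \(R\ge1\), and a function \(\varphi\) from subsets of \(\Gamma_R\) to \(\mathbb Q\cap[0,1]\). Its \emph{sofic value} is
\[
\operatorname{val}(\mathcal T)=\sup_Y\frac1{|Y|}\sum_{y\in Y}\varphi\bigl(\{\gamma\in\Gamma_R:\gamma y=y\}\bigr),
\]
where the supremum runs over actions of \(\Gamma\) on nonempty finite sets \(Y\). \citet{BCLV} define a test as a random choice among finitely many accept-or-reject rules, and \(\varphi\) is the resulting acceptance probability. The following statement combines their Theorems 7.3 and 7.4, the second of which is proved in \citet{BCV}.

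\begin{theorem}[\citealp{BCLV,BCV}]\label{thm:bclv}
From a Turing machine \(\M\) one can compute a subgroup test \(\mathcal T\) and a rational \(\lambda>0\) such that \(\operatorname{val}(\mathcal T)=1\) if \(\M\) halts, and \(\operatorname{val}(\mathcal T)\le1-\lambda\) otherwise.
\end{theorem}

\section{Fully ordered graphons and undecidability}

\begin{definition}[Fully ordered graphon]
A graphon is \emph{fully ordered} if it has a strictly \(\mathcal F\)-signature ordered representation for every finite family \(\mathcal F\) containing the rooted edge.
\end{definition}

Suppose that \(W\) is continuous with strictly increasing degree. By Proposition~\ref{prop:monotone}, it is fully ordered exactly when every \(t_F\) is nondecreasing, or equivalently when it has an ordered representation for the family of all motifs. We call \(F\) a \emph{reversing motif} if \(t_F\) is not nondecreasing. There is no reversing motif when \(W\) is nondecreasing in each variable, because the integrand defining \(t_F(u)\) is then nondecreasing in \(u\). This covers rank one, where \(W(u,v)\) is proportional to \(g(u)g(v)\).

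\subsection{Finite-rank graphons}

Our main result shows that the situation is entirely different in rank three.

\begin{theorem}[Stable undecidability of the motif ordering]\label{thm:main}
From a Turing machine \(\M\) and an integer \(n\ge2\) one can compute a polynomial graphon \(W_\M\) of rank at most three and a rational \(\varepsilon>0\) with the following properties. Every symmetric \(W\) with \(\|W-W_\M\|_{C^1}<\varepsilon\) takes values in \((0,1)\), and:
\begin{enumerate}[label=(\roman*)]
\item \(t_F'>0\) on \([0,1]\) for every motif with at most \(n\) nodes, and in particular \(g'>0\);
\item if \(\M\) does not halt, then \(t_F'>0\) on \([0,1]\) for every motif;
\item if \(\M\) halts, then \(t_F(u_0)>t_F(u_1)\) for a motif \(F\) and points \(u_0<u_1\) that do not depend on \(W\).
\end{enumerate}
Thus every such \(W\) is fully ordered if and only if \(\M\) does not halt.
\end{theorem}

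\begin{corollary}\label{cor:main}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Among positive polynomial graphons of rank at most three with \(g'>0\), deciding whether a graphon is fully ordered is \(\Pi^0_1\)-complete, that is, equivalent to the non-halting problem.
\item Among those that are not fully ordered, no computable function of the list of coefficients bounds the size of the smallest reversing motif.
\item Suppose that an algorithm accepts only fully ordered polynomial graphons; it is allowed to run forever on any input. Then there is an open \(C^1\) ball of fully ordered graphons, centered at a polynomial graphon of rank at most three, in which it accepts nothing.
\end{enumerate}
\end{corollary}

\begin{remark}
Part (c) applies to pointwise monotonicity, to any hierarchy of sum-of-squares certificates, and to provability in any sound recursively axiomatized theory. None of them certifies a dense subset of the interior of the fully ordered graphons. Note also that the reversal in Theorem~\ref{thm:main}(iii) can be made arbitrarily large in relative terms, since gluing \(m\) copies of \(F\) at the root replaces \(t_F\) by \(t_F^m\).
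\end{remark}

\subsection{Stochastic block models}

For a block model, the corresponding question is whether all motifs rank the blocks in the same way.

\begin{theorem}\label{thm:sbm}
From a Turing machine \(\M\) one can compute a stochastic block model on blocks \(1,\dots,Q\), with rational parameters, strictly increasing block degrees and a positive connectivity matrix of rank at most three, such that the following holds. If \(\M\) does not halt, then \(t_F(1)<\dots<t_F(Q)\) for every motif. If \(\M\) halts, then \(t_F(1)>t_F(2)\) for some motif.
\end{theorem}

In our construction, the third dimension is needed only for the root. When two models are compared through their global densities it can be dropped, which gives a by-product with optimal rank.

\begin{proposition}\label{prop:global}
Consider pairs \(W,W'\) of rational block models with the same connectivity matrix \(B\) and possibly different proportions. Whether \(t(H,W)\le t(H,W')\) for all graphs \(H\) is decidable when \(B\) has rank one, and undecidable when \(B\) has rank two. The latter remains true if a rational \(c>1\) is supplied with the following promise: among graphs without isolated nodes, either \(t(H,W')\ge c^{|V(H)|}t(H,W)\) for all \(H\), or \(t(H,W)\ge c^{|V(H)|}t(H,W')>0\) for some nonempty \(H\).
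\end{proposition}

\section{Local scores on motifs}

The proofs pass through a combinatorial quantity attached to a motif. Let \(S\) be the set of neighbors of the root of \(F\), and let \(H=F-r\). For a node \(x\) of \(H\), write \(d(x)\) for its degree in \(F\) and \(N(x)\) for its set of neighbors in \(H\).

\begin{definition}[Local score]
A \emph{local score} is specified by a rational \(\kappa\in(0,1/2]\) and rational numbers \(w_k\ge0\), \(a_k\), \(b_k\), \(c_k\) for \(k\ge1\). We require that \(w_k=0\) for all \(k\) larger than a given integer \(D\), and that \(a_k=b_k=c_k=0\) whenever \(w_k=0\). A node \(y\) of \(H\) has weight \(w_y=w_{d(y)}\). For \(x\in S\), set
\[
h_x=\sum_{y\in N(x)\cap S}w_y,\qquad
q_x=\sum_{y\in N(x)\cap S}w_y^2,\qquad
T_x=\sum_{\substack{\{y,z\}\in E(H)\\ y,z\in N(x)}}w_yw_z .
\]
The score of \(F\) is \(\mathcal V(F)=|S|^{-1}\sum_{x\in S}v_x\), where
\begin{equation}\label{eq:score}
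v_x=c_k+a_kh_x+b_k\bigl(q_x-h_x^2+8\kappa T_x\bigr),\qquad k=d(x).
\end{equation}
\end{definition}

Although a score sees only degrees, neighbors and triangles, it can express any subgroup test.

\begin{proposition}\label{prop:encode}
From a subgroup test \(\mathcal T\), a rational \(\lambda>0\) and an integer \(n\), one can compute a local score and a rational \(\rho>0\) such that:
\begin{enumerate}[label=(\alph*)]
\item \(\mathcal V(F)\le0\) for every motif with at most \(n\) nodes;
\item if \(\operatorname{val}(\mathcal T)\le1-\lambda\), then \(\mathcal V(F)\le0\) for every motif;
\item if \(\operatorname{val}(\mathcal T)=1\), then \(\mathcal V(F)\ge4\rho\) for some motif in which the root is adjacent to all other nodes and \(F-r\) has no isolated node.
\end{enumerate}
\end{proposition}

In the proof, the degree of a node encodes a claimed neighborhood in a group action. The quadratic term checks that the node has the claimed neighbors. The triangle term checks that neighboring claims fit together.

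The next result transfers any score to a graphon.

\begin{proposition}\label{prop:realize}
From a local score and a rational \(\rho>0\), one can compute a polynomial graphon \(W_*\) of rank at most three and rationals \(\varepsilon>0\) and \(u_0<u_1\) with the following property. Every symmetric \(W\) with \(\|W-W_*\|_{C^1}<\varepsilon\) takes values in \((0,1)\) and satisfies, for every motif \(F\),
\[
\mathcal V(F)\le0\ \Longrightarrow\ t_F'>0\text{ on }[0,1],
\qquad
\mathcal V(F)\ge4\rho\ \Longrightarrow\ t_F(u_0)>t_F(u_1).
\]
One can also compute a rational block model, with a positive connectivity matrix of rank at most three, in which these two hypotheses imply \(t_F(1)<\dots<t_F(Q)\) and \(t_F(1)>t_F(2)\), respectively.
\end{proposition}

The graphon has the form \(\theta(u)\theta(v)\{1-\kappa\xi(u)\xi(v)+\kappa\chi(u)\chi(v)\}\). In the integral defining \(t_F\), a node of degree \(k\) carries the factor \(\theta^k\). We use this factor to send nodes of different degrees to different parts of the latent space, and all nodes of large degree to a part where they do not interact. The coordinate \(\xi\) creates weak correlations along the edges of \(H\). The coordinate \(\chi\) reads these correlations as the root crosses one short interval. Outside that interval, the connectivity profiles increase pointwise.

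\section{Discussion}

For a polynomial graphon with strictly increasing degree, any finite family of motifs can be checked for agreement with the degree. Our results show that no algorithm can tell whether the agreement persists for all larger families. Smoothness, positivity, low rank and stability under perturbation do not remove the obstacle. Unless a structural assumption such as pointwise monotonicity is made, an ordering by signatures should therefore be regarded as relative to the chosen motifs.

These are worst-case statements. The rank is fixed, but the polynomial degree and the number of blocks grow with the machine, and the radius \(\varepsilon\) is very small. We do not know whether being fully ordered is decidable in rank two, nor for polynomials of a fixed large degree.

\appendix
\section{Proofs of theoretical results}

\subsection{Proof of Proposition~\ref{prop:monotone}}

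\begin{proof}
If the densities are nondecreasing, then \(W\) itself is an ordered representation.

Conversely, let \(U,U'\) be independent and uniform on \([0,1]\), and let \(F\in\mathcal F\). The mixed moments of the bounded vector \((g(U),t_F(U))\) are the homomorphism densities of the graphs obtained by gluing edges and copies of \(F\) at the root. Its law is therefore invariant under weak equivalence. If an ordered representation exists, it follows that
\[
\bigl(g(U)-g(U')\bigr)\bigl(t_F(U)-t_F(U')\bigr)\ge0\quad\text{almost surely.}
\]
Since \(g\) is strictly increasing and \(t_F\) is continuous, \(t_F\) is nondecreasing.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:encode}}

\begin{proof}
We use the standard device of describing neighborhoods through locally distinct names.

\medskip\noindent\emph{Step 1: labels and types.}
A \emph{name} is an element of \(\{1,\dots,|\Gamma_R|^3\}\). A \emph{label} is a map \(\ell\) from \(\Gamma_R\) to names, and the name of \(\ell\) is \(\ell(1)\). Two labels are \emph{linked} if the name of one of them belongs to the image of the other.

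For a map \(\tau\) from \(\Gamma_{2R}\) to names and \(\gamma\in\Gamma_R\), define the label \(\tau^\gamma\) by \(\tau^\gamma(\beta)=\tau(\beta\gamma)\). Its name is \(\tau(\gamma)\). We call \(\tau\) a \emph{type} if distinct labels in \(\{\tau^\gamma:\gamma\in\Gamma_R\}\) have distinct names. For a type, put
\[
\mathcal N_\tau=\{\tau^\gamma:\gamma\in\Gamma_R\}\setminus\{\tau^1\},\qquad
n_\tau=|\mathcal N_\tau|,\qquad
\varphi_\tau=\varphi\bigl(\{\gamma\in\Gamma_R:\tau(\gamma)=\tau(1)\}\bigr).
\]
Give the types distinct integers \(k_\tau>\max(n,|\Gamma_R|,2)\). Let \(D=\max_\tau k_\tau\) and \(e_\tau=k_\tau-1-n_\tau\ge0\). Give the labels weights \(\omega(\ell)\) that are distinct powers \(1,D,D^2,\dots\) of \(D\). Let \(\bar\omega\) be the largest of them, and set
\[
P=D^2\bar\omega,\qquad \kappa=\frac1{16D^3P^2},\qquad \rho=\frac{\kappa\lambda}{2D^3},
\]
\[
h_\tau=e_\tau P+\sum_{\ell\in\mathcal N_\tau}\omega(\ell),\qquad
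T_\tau=\sum_{\substack{\{\ell,\ell'\}\subseteq\mathcal N_\tau\\ \ell\ne\ell'\text{ linked}}}\omega(\ell)\omega(\ell').
\]

\medskip\noindent\emph{Step 2: the score.}
Let \(w_{k_\tau}=\omega(\tau^1)\), \(w_2=P\), and \(w_k=0\) for all other \(k\). In a motif, a node \(x\in S\) of degree \(k_\tau\) is called a \emph{site}, of type \(\tau_x=\tau\) and label \(\tau^1\). A node of \(S\) of degree two is called a \emph{pad}; it has exactly one neighbor in \(H\). For a site of type \(\tau\), define
\begin{equation}\label{eq:site}
v_x=-(h_x-h_\tau)^2+(q_x-n_\tau w_x^2)
+8\kappa\Bigl(T_x-T_\tau+\frac{\varphi_\tau-1+\lambda/2}{D^2}\Bigr).
\end{equation}
Put \(v_x=-P^2\) for a pad, and \(v_x=0\) for all other \(x\in S\). These expressions have the form \eqref{eq:score}. A motif with at most \(n\) nodes contains no site, which proves (a).

\medskip\noindent\emph{Step 3: defects are penalized.}
Fix a motif and let \(\mathcal X\) be its set of sites. Call a site \(x\) of type \(\tau\) \emph{correct} if \(h_x=h_\tau\). It has \(k_\tau-1<D\) neighbors in \(H\). By uniqueness of expansions in base \(D\), it is correct exactly when these neighbors are \(e_\tau\) pads and one site of each label in \(\mathcal N_\tau\).

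Let \(m_y\) be the number of sites adjacent to \(y\). Then
\[
\sum_{x\in\mathcal X}q_x=\sum_{y\in S}m_yw_y^2 .
\]
A pad contributes at most \(P^2\) to this sum, which is cancelled by its own score. Suppose that a site \(y\) of type \(\tau\) has \(m_y>n_\tau\). Then it is adjacent to at most \(e_\tau-1\) pads, so \(h_\tau-h_y\ge P-D\bar\omega\ge D\bar\omega\). Since \((m_y-n_\tau)w_y^2\le D\bar\omega^2\), we get
\[
(m_y-n_\tau)w_y^2\le\tfrac12(h_y-h_\tau)^2 .
\]
This inequality is trivial when \(m_y\le n_\tau\). If \(N_{\rm inc}\) is the number of incorrect sites, integrality of the weights now gives
\begin{equation}\label{eq:first}
\sum_{x\in S}v_x\le-\frac{N_{\rm inc}}2
+8\kappa\sum_{x\in\mathcal X}\Bigl(T_x-T_{\tau_x}+\frac{\varphi_{\tau_x}-1+\lambda/2}{D^2}\Bigr).
\end{equation}

Suppose that a site \(x\) and all sites adjacent to it are correct. If \(y,z\in N(x)\) are adjacent, then neither is a pad. Both are therefore sites, and the label of \(z\) lies in \(\mathcal N_{\tau_y}\), so their labels are linked. Hence \(T_x\le T_{\tau_x}\), with equality exactly when any two sites in \(N(x)\) with linked labels are adjacent. In the case of equality we call \(x\) \emph{good}; otherwise \(T_x\le T_{\tau_x}-1\).

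The remaining sites are incorrect or adjacent to an incorrect site. There are at most \(DN_{\rm inc}\) of them, none is called good, and each satisfies \(T_x-T_{\tau_x}\le D^2P^2-1\). If \(N_{\rm bad}\) is the number of sites that are not good, then
\[
\sum_{x\in\mathcal X}(T_x-T_{\tau_x})\le-N_{\rm bad}+D^3P^2N_{\rm inc}.
\]
By \eqref{eq:first} and the choice of \(\kappa\),
\begin{equation}\label{eq:second}
\sum_{x\in S}v_x\le\frac{8\kappa}{D^2}\Bigl(-D^2N_{\rm bad}+\sum_{x\in\mathcal X}(\varphi_{\tau_x}-1+\lambda/2)\Bigr).
\end{equation}

\medskip\noindent\emph{Step 4: proof of (b).}
We may assume that \(\mathcal X\) is nonempty. Write \(N[x]\) for the set consisting of \(x\) and the sites adjacent to it. If \(x\) is correct, the sites in \(N[x]\) have distinct names. For \(\gamma\in\Gamma_R\), let \(\gamma[x]\) be the one with name \(\tau_x(\gamma)\); its label is \(\tau_x^\gamma\). We claim that
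\begin{equation}\label{eq:compose}
\beta[\gamma[x]]=(\beta\gamma)[x]
\qquad\text{if \(x\) is good and }\beta,\gamma,\beta\gamma\in\Gamma_R .
\end{equation}
Put \(y=\gamma[x]\) and \(z=(\beta\gamma)[x]\). The site \(y\) is correct, and the name of \(z\) is \(\tau_x(\beta\gamma)=\tau_x^\gamma(\beta)=\tau_y(\beta)\). It therefore suffices to show that \(z\in N[y]\). This is clear if two of \(x,y,z\) coincide. Otherwise \(y\) and \(z\) are neighbors of \(x\) with linked labels, so they are adjacent. This proves \eqref{eq:compose}.

For each free generator \(\alpha\), identity \eqref{eq:compose} shows that \(x\mapsto\alpha[x]\) is injective on good sites. Extend this map from the good sites to a permutation of \(\mathcal X\). These permutations define an action of \(\Gamma\). If all of \(N[y]\) is good, then \(\alpha y=\alpha[y]\). In that case also \(\alpha^{-1}y=\alpha^{-1}[y]\), because \(\alpha^{-1}[y]\) is good and is mapped to \(y\) by \(\alpha\).

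Suppose that every site within distance two of \(x\) in the graph induced on \(\mathcal X\) is good. Induction on the length of \(\gamma\), using \eqref{eq:compose}, gives \(\gamma x=\gamma[x]\) for all \(\gamma\in\Gamma_R\). In particular, \(\gamma x=x\) exactly when \(\tau_x(\gamma)=\tau_x(1)\). At most \(D^2N_{\rm bad}\) sites fail the assumption, so
\[
\sum_{x\in\mathcal X}\varphi_{\tau_x}\le\operatorname{val}(\mathcal T)\,|\mathcal X|+D^2N_{\rm bad}.
\]
Together with \eqref{eq:second}, this proves (b).

\medskip\noindent\emph{Step 5: proof of (c).}
Take an action on a finite set \(Y\) with value at least \(1-\lambda/4\). Join \(y\) to \(\gamma y\) whenever \(\gamma\in\Gamma_R\) and \(\gamma y\ne y\). Balls of radius three in this graph have at most \(|\Gamma_R|^3\) points. We can thus greedily assign names \(\nu(y)\) so that distinct points at distance at most three have distinct names.

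The map \(\tau_y(\gamma)=\nu(\gamma y)\) is then a type, and \(\tau_y^\gamma=\tau_{\gamma y}^1\). The neighbors of \(y\) carry each label of \(\mathcal N_{\tau_y}\) exactly once. If two neighbors \(z,z'\) of \(y\) have linked labels, say \(\nu(z')=\nu(\beta z)\) with \(\beta\in\Gamma_R\), then \(z'\) and \(\beta z\) are at distance at most three. Hence \(z'=\beta z\), and \(z,z'\) are adjacent.

Attach \(e_{\tau_y}\) new leaves to each \(y\), and add a root adjacent to all nodes. In the resulting motif, the leaves are pads and the points of \(Y\) are good sites of the prescribed types. The terms \(q_x-n_\tau w_x^2\) in \eqref{eq:site} sum to \(P^2\) times the number of pads. Therefore
\[
\sum_{x\in S}v_x=\frac{8\kappa}{D^2}\sum_{y\in Y}(\varphi_{\tau_y}-1+\lambda/2)\ge\frac{2\kappa\lambda}{D^2}|Y| .
\]
Since \(|S|\le D|Y|\), we obtain \(\mathcal V(F)\ge4\rho\).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:realize}}\label{app:realize}

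\begin{proof}
We choose rational parameters \(s,\eta,\delta,L,\zeta\), in this order. Each constant in an \(O(\cdot)\) term is computable from the score, \(\rho\) and the parameters already chosen. None depends on the motif.

\medskip\noindent\emph{Step 1: a three-state model.}
For \(0<s<1\), let \(p_k\) be the law on spins \(\sigma\in\{-1,0,1\}\) that gives relative weight \(1\) to \(0\) and \(sw_k\) to each of \(\pm1\). If \(w_k=0\), put \(\psi_k=0\). Otherwise define \(\psi_k:\{-1,0,1\}\to\mathbb Q\) by requiring that the moments
\[
A_j=\sum_\sigma(sw_k)^{|\sigma|}(1+\sigma/2)\,\psi_k(\sigma)\,\sigma^j
\]
satisfy
\[
A_0=c_k,\qquad A_1=-\frac{a_k}{\kappa s},\qquad A_2=-\frac{2b_k}{(\kappa s)^2}.
\]
These three equations have a unique solution. For \(j\ge1\), the moment \(A_j\) equals \(A_1\) or \(A_2\), so \(A_j=O(s^{-2})\).

Fix a motif and a node \(x\in S\) of degree \(k\), with \(w_k>0\). Let \(\Lambda\) be the ball of radius two around \(x\) in the subgraph of \(H\) induced by the nodes of positive weight. Let \(\partial\Lambda\) be the set of other nodes of \(H\) adjacent to \(\Lambda\). Nodes of \(\Lambda\) have degree at most \(D\), so \(|\Lambda\cup\partial\Lambda|\le(D+1)^3\).

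Fix any spins on \(\partial\Lambda\) that vanish at the nodes of weight zero. The \emph{ideal law} gives to a spin configuration on \(\Lambda\) a probability proportional to
\begin{equation}\label{eq:ideal}
\prod_{y\in\Lambda}(sw_y)^{|\sigma_y|}
\prod_{y\in\Lambda\cap S}(1+\sigma_y/2)
\prod_{\substack{\{y,z\}\in E(H)\\ \{y,z\}\cap\Lambda\ne\emptyset}}(1-\kappa\sigma_y\sigma_z).
\end{equation}
The normalizing constant is \(1+O(s)\). Multiply \eqref{eq:ideal} by \(\psi_k(\sigma_x)\), expand the factors of the edges at \(x\), and sum over configurations. The result is
\[
\sum_{C\subseteq N(x)\cap\Lambda}(-\kappa)^{|C|}A_{|C|}Z_C .
\]
Here \(Z_C\) is the sum, over spins on \(\Lambda\setminus\{x\}\), of \(\prod_{y\in C}\sigma_y\) times the factors of \eqref{eq:ideal} that do not involve \(x\).

Each nonzero spin costs a factor \(s\). Thus \(Z_C=s^{|C|}(Z_C^0+O(s))\), where \(Z_C^0\) comes from the configurations that are nonzero exactly on \(C\). Every neighbor in \(H\) of a node of \(C\) lies in \(\Lambda\) or has weight zero, so \(Z_C^0\) does not depend on the boundary spins. Direct summation gives
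\[
Z^0_\emptyset=1,\qquad Z^0_{\{y\}}=w_y\one_{\{y\in S\}},\qquad
Z^0_{\{y,z\}}=w_yw_z\bigl(\one_{\{y,z\in S\}}-4\kappa\one_{\{\{y,z\}\in E(H)\}}\bigr).
\]
Sets with \(|C|\ge3\) contribute \(O(s)\). Comparing with \eqref{eq:score}, we see that the mean of \(\psi_k(\sigma_x)\) under the ideal law is \(v_x+O(s)\). Fix \(s\) so that the error is at most \(\rho/2\).

\medskip\noindent\emph{Step 2: stability, uniformly over motifs.}
Let \(\Omega\) be a measurable space with probability measures \(\mu_k\), \(k\ge1\). Let \(K:\Omega^2\to[1/3,3]\) be symmetric, and let \(f:\Omega\to[1/3,3]\). Given a motif, let \((X_y)_{y\in V(H)}\) have law proportional to
\begin{equation}\label{eq:gibbs}
\prod_{y\in S}f(X_y)\prod_{\{y,z\}\in E(H)}K(X_y,X_z)\prod_{y\in V(H)}\mu_{d(y)}(dX_y).
\end{equation}
Suppose that there are maps \(\sigma:\Omega\to\{-1,0,1\}\) and \(\psi:\Omega\to[-\Psi,\Psi]\), and sets \(G_k\subseteq\Omega\), with the following properties.
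\begin{enumerate}[label=(R\arabic*)]
\item For \(v,v'\in\bigcup_kG_k\), we have \(|K(v,v')-1+\kappa\sigma(v)\sigma(v')|\le\eta\) and \(|f(v)-1-\sigma(v)/2|\le\eta\). For \(v\in G_k\), we have \(|\psi(v)-\psi_k(\sigma(v))|\le\eta\).
\item Under \(\mu_k(\,\cdot\mid G_k)\), the spin \(\sigma\) has law \(p_k\).
\item For all \(k\ge1\), we have \(9^k\mu_k(\Omega\setminus G_k)\le\eta/(1+\Psi)\).
\end{enumerate}
We claim that \(\eta\in(0,1/4)\) can be fixed, independently of all these objects and of \(\Psi\), so that
\begin{equation}\label{eq:stable}
|\E\psi(X_x)-v_x|\le\rho\qquad\text{for every motif and every }x\in S.
\end{equation}

A node \(y\) of degree \(k\) occurs in exactly \(k\) of the factors \(f\) and \(K\). Given the other variables, \(X_y\) therefore has density at most \(9^k\) with respect to \(\mu_k\). By (R3),
\[
\mathbb P\bigl(X_y\notin G_{d(y)}\bigr)\le\eta/(1+\Psi).
\]
If \(w_x=0\), then \(v_x=0\) and \(|\E\psi(X_x)|\le2\eta\).

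If \(w_x>0\), let \(\mathcal G\) be the event that \(X_y\in G_{d(y)}\) for all \(y\in\Lambda\cup\partial\Lambda\). Its complement has probability \(O(\eta)/(1+\Psi)\), and so contributes \(O(\eta)\) to \(\E[\psi(X_x)-v_x]\). Now condition on \(\mathcal G\) and on the variables outside \(\Lambda\). By (R2), the boundary nodes of weight zero have spin zero almost surely. The conditional density of \((X_y)_{y\in\Lambda}\) with respect to \(\bigotimes_{y\in\Lambda}\mu_{d(y)}(\,\cdot\mid G_{d(y)})\) is proportional to a product of boundedly many factors \(f\) and \(K\). By (R1), each is within \(\eta\) of its counterpart in \eqref{eq:ideal}, which is at least \(1/2\). By (R2), the conditional law of the spins is thus within \(O(\eta)\) of the ideal law in total variation. Step 1 gives \(|\E\psi(X_x)-v_x|\le\rho/2+O(\eta)\), and the claim follows.

\medskip\noindent\emph{Step 3: vectors in dimension three.}
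For \(z=(\theta,\xi,\chi)\) and \(z'=(\theta',\xi',\chi')\) with \(\theta,\theta'>0\), put
\[
\langle z,z'\rangle=\theta\theta'-\kappa\xi\xi'+\kappa\chi\chi',\qquad
K_0(z,z')=\frac{\langle z,z'\rangle}{\theta\theta'}.
\]
For small \(\delta>0\) and \(L\ge100\), define the \emph{knots}
\[
z_-=\Bigl(1,-\frac1{2\kappa},\frac1{2\kappa}\Bigr),\qquad
z_+=(1+2\rho\kappa\delta)z_-+(0,0,1),
\]
\[
z_{k,\sigma}=8^\sigma L^{2k}\bigl(1,\ \sigma,\ -\delta(1+\sigma/2)\psi_k(\sigma)\bigr),
\]
where \(1\le k\le D+2\) and \(p_k(\sigma)>0\). We call \(k\) the level of \(z_{k,\sigma}\). Levels \(D+1\) and \(D+2\) each contain one knot, which is a multiple of \((1,0,0)\).

Let \(z^t=(1-t)z_-+tz_+\) for \(t\in[0,1]\). The following quantities do not depend on \(L\):
\begin{align*}
K_0(z_{k,\sigma},z_{k',\sigma'})&=1-\kappa\sigma\sigma'+O(\delta),\\
K_0(z^t,z_{k,\sigma})&=1+\sigma/2+O(\delta),\\
K_0(z^t,z^{t'})&=1+(t+t')/2+\kappa tt'+O(\delta).
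\end{align*}
On the convex hull \(\mathcal C\) of the knots, every value of \(K_0\) is a convex combination of its values at pairs of knots. For small \(\delta\), we therefore have \(2/5\le K_0\le8/3\) on \(\mathcal C^2\).

For \(z\in\mathcal C\), define \(\psi^t(z)\) by
\begin{equation}\label{eq:psi}
\partial_t\log\langle z^t,z\rangle=\kappa\delta\bigl(2\rho-\psi^t(z)\bigr).
\end{equation}
It is unchanged when \(z\) is multiplied by a positive number. Since
\[
\frac{\langle z_+-z_-,z_{k,\sigma}\rangle}{8^\sigma L^{2k}}
=\kappa\delta(1+\sigma/2)\bigl(2\rho-\psi_k(\sigma)\bigr)+O(\delta^2),
\]
we have \(\psi^t(z_{k,\sigma})=\psi_k(\sigma)+O(\delta)\). Fix \(\delta\) so that the bounds on \(K_0\) hold, all the \(O(\delta)\) errors are at most \(\eta/2\), and \(2\rho\kappa\delta\le1\). The left side of \eqref{eq:psi} is then at most \((16/3)/(2/5)<14\) in absolute value. Hence \(|\psi^t|\le\Psi:=2\rho+14/(\kappa\delta)\) on \(\mathcal C\), whatever the value of \(L\).

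List the knots as \(z_-,z_+\), followed by the \(z_{k,\sigma}\) in lexicographic order. From \(z_+\) on, the first coordinate grows by a factor of at least \(8\) at each step. As \(8\cdot2/5>8/3\), consecutive knots \(z',z''\) other than \(z_-,z_+\) satisfy
\begin{equation}\label{eq:rows}
\langle z'',z\rangle>\langle z',z\rangle\qquad\text{for all }z\in\mathcal C.
\end{equation}

\medskip\noindent\emph{Step 4: the latent space.}
Form an interval from one \emph{plateau} for each knot, in the order above, with a \emph{transition} between consecutive plateaux. The plateau \(I_{k,\sigma}\) of \(z_{k,\sigma}\) has length \(p_k(\sigma)8^{-k\sigma}L^{-k^2}\). The plateaux of \(z_\pm\) and the transitions share equally a total length \(\Theta^{-(D+2)}\), where \(\Theta=L^{2(D+2)}\).

Define a curve \(z(u)\) that equals the corresponding knot on each plateau. On the transition from \(z'\) to \(z''\), let \(z(u)=(1-t)z'+tz''\) with \(t=3x^2-2x^3\), where \(x\in[0,1]\) is the relative position of \(u\) in the transition. This curve is \(C^1\) and piecewise polynomial. Its first coordinate \(\theta(u)\) is nondecreasing, with maximum \(\Theta\).

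Let \(\mu_j(du)\) be proportional to \(\theta(u)^j\,du\). Let \(\sigma(u)=\sigma\) on \(I_{k,\sigma}\), and \(\sigma(u)=0\) elsewhere. For \(j\le D\), let \(G_j=\bigcup_\sigma I_{j,\sigma}\). For \(j>D\), let \(G_j\) consist of the last two plateaux and the transition between them. On this set, \(z(u)\) is a multiple of \((1,0,0)\). We have
\[
\int_{I_{k,\sigma}}\theta^j\,du=L^{j^2}\,p_k(\sigma)\,8^{(j-k)\sigma}L^{-(j-k)^2}.
\]
Taking \(k=j\) proves (R2) for \(j\le D\), and (R2) is immediate for \(j>D\).

For \(j\le D+2\), the plateaux of level \(j\) contribute \(L^{j^2}\) to \(\int\theta^j\,du\). The other levels contribute at most \(2L^{j^2}\sum_{i\ge1}(8/L)^i\), and the remaining intervals contribute at most \(1\). The mass outside level \(j\) is thus at most \(20/L\) times the mass of level \(j\). For \(j>D+2\), we use that \(\theta\le\Theta/L^2\) outside \(G_j\), while \(\theta=\Theta\) on the last plateau. The bound for \(j=D+2\) then gives \(\mu_j(G_j^c)\le(20/L)L^{-2(j-D-2)}\). In both cases,
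\[
9^j\mu_j(G_j^c)\le20\cdot9^{D+2}/L .
\]
Fix \(L\) so that the right side is at most \(\eta/(1+\Psi)\), which gives (R3). The same estimates prove (R2) and (R3) when Lebesgue measure is restricted to the plateaux. Finally, rescale the interval to \([0,1]\). This affects none of these properties.

\medskip\noindent\emph{Step 5: an open set of graphons.}
Let \(W_0(u,v)=\langle z(u),z(v)\rangle/(4\Theta^2)\), which takes values in \((0,2/3]\). Let \([u_0,u_1]\) be the transition from \(z_-\) to \(z_+\), and put \(\zeta=\min(\eta/8,\kappa\delta\rho/2)\). Let \(\mathcal O\) be the set of functions \(W=W_0e^{\Delta}\), where \(\Delta\) is symmetric, \(C^1\), and satisfies
\[
|\Delta|<\zeta,\qquad0<\partial_1\Delta<\zeta\qquad\text{on }[0,1]^2.
\]
This set is open in the \(C^1\) norm, and its members take values in \((0,1)\).

Fix \(W\in\mathcal O\), a motif \(F\) and \(u\in[0,1]\). Differentiation under the integral gives
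\begin{equation}\label{eq:derivative}
(\log t_F)'(u)=\sum_{x\in S}\E\bigl[\partial_1\log W_0(u,X_x)+\partial_1\Delta(u,X_x)\bigr],
\end{equation}
where \(X\) has the law \eqref{eq:gibbs} with
\[
K(v,v')=K_0\bigl(z(v),z(v')\bigr)e^{\Delta(v,v')},\qquad f(v)=K(u,v).
\]
Both functions take values in \([1/3,3]\), and the factor \(e^\Delta\) changes them by at most \(\eta/2\).

If \(u\notin[u_0,u_1]\), then \(\partial_1W_0(u,\cdot)\ge0\) by \eqref{eq:rows}. Hence \eqref{eq:derivative} is positive for every motif.

If \(u\in[u_0,u_1]\), then \(z(u)=z^{t(u)}\), where \(t(u)\) increases from \(0\) to \(1\). By Step 3, condition (R1) holds with \(\psi(v)=\psi^{t(u)}(z(v))\). Combining \eqref{eq:stable}, \eqref{eq:psi} and \eqref{eq:derivative}, we obtain
\begin{equation}\label{eq:final}
\frac{(\log t_F)'(u)}{|S|}=\kappa\delta\,t'(u)\bigl(2\rho-\mathcal V(F)+r_1(u)\bigr)+r_2(u),
\qquad |r_1|\le\rho,\quad0<r_2<\zeta .
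\end{equation}
If \(\mathcal V(F)\le0\), this is positive. If \(\mathcal V(F)\ge4\rho\), its integral over \([u_0,u_1]\) is at most \(-\kappa\delta\rho+\zeta<0\). Every \(W\in\mathcal O\) thus satisfies both implications.

The function \(W_0(u,v)e^{\zeta(u+v)/4}\) belongs to \(\mathcal O\). It equals \(\langle\tilde z(u),\tilde z(v)\rangle\), where \(\tilde z(u)=e^{\zeta u/4}z(u)/(2\Theta)\). It satisfies the defining inequalities with slack at least \(\zeta/4\), and we have explicit bounds on \(1/W_0\) and \(\partial_1W_0\). We can therefore compute a \(C^1\) ball around it that lies in \(\mathcal O\). The derivative of \(\tilde z\) has a computable Lipschitz constant, so \(\tilde z\) can be approximated effectively in \(C^1\) by a polynomial curve \(z_*\) with rational coefficients, for instance with Bernstein polynomials. A close enough approximation gives \(W_*(u,v)=\langle z_*(u),z_*(v)\rangle\), of rank at most three, and a rational \(\varepsilon>0\) such that the ball of radius \(\varepsilon\) around \(W_*\) lies in \(\mathcal O\).

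\medskip\noindent\emph{Step 6: the block model.}
Take one block for each knot, with proportions given by the normalized plateau lengths and connectivities \(\langle z,z'\rangle/(4\Theta^2)\). Define \(t_F(u)\) for all \(u\in[0,1]\) from \(W_0\), integrating the non-root variables against the uniform law on the plateaux. On each plateau, this is the rooted density of the corresponding block. By \eqref{eq:rows}, it increases strictly across every transition after the first. On the first transition, \eqref{eq:final} holds with \(r_2=0\). Therefore \(\log(t_F(2)/t_F(1))\) is at least \(\kappa\delta\rho|S|\) when \(\mathcal V(F)\le0\), and at most \(-\kappa\delta\rho|S|\) when \(\mathcal V(F)\ge4\rho\).
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:sbm}}

\begin{proof}
Apply Theorem~\ref{thm:bclv}, Proposition~\ref{prop:encode} and Proposition~\ref{prop:realize} in turn, and set \(W_\M=W_*\). Parts (a), (b) and (c) of Proposition~\ref{prop:encode} give parts (i), (ii) and (iii) of Theorem~\ref{thm:main}. The last assertion follows from Proposition~\ref{prop:monotone}. For Theorem~\ref{thm:sbm}, take \(n=2\) and use the block model of Proposition~\ref{prop:realize}.
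\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

\begin{proof}
For a polynomial graphon, \(t_F\) is a computable polynomial with rational coefficients. Whether it is nondecreasing on \([0,1]\) is decidable. By Proposition~\ref{prop:monotone}, the problem in (a) thus belongs to \(\Pi_1^0\), and Theorem~\ref{thm:main} reduces non-halting to it. A computable bound as in (b) would leave finitely many motifs to check, contradicting (a).

Suppose that (c) fails for some algorithm. Given \(\M\), enumerate the polynomial graphons in the ball of Theorem~\ref{thm:main}, with \(n=2\). This is possible because the \(C^1\) norm of a polynomial is computable. Run the algorithm on all of them in parallel. If \(\M\) does not halt, the ball consists of fully ordered graphons, so one of them is accepted. If \(\M\) halts, none is fully ordered, so none is accepted. The non-halting machines would then be recursively enumerable, which is false.
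\end{proof}

\subsection{Proof of Proposition~\ref{prop:global}}

\begin{proof}
In rank one, \(B_{ab}=\theta_a\theta_b\) with \(\theta_a=\sqrt{B_{aa}}\). Then \(t(H,W)=\prod_xm_{\deg_H(x)}\), where \(m_k=\sum_a\pi_a\theta_a^k\), and similarly for \(W'\). Taking cliques for \(H\) shows that the inequalities hold exactly when \(\sum_a(\pi'_a-\pi_a)\theta_a^k\ge0\) for all \(k\ge1\). Group equal values of \(\theta_a\). Either the sum vanishes for all \(k\ge1\), or its dominant term determines its sign beyond a computable value of \(k\). Finitely many comparisons of algebraic numbers therefore decide the question.

For rank two, take the score obtained from \(\M\) by Theorem~\ref{thm:bclv} and Proposition~\ref{prop:encode}, and use the notation of Appendix~\ref{app:realize}. On the blocks \((k,\sigma)\), with \(\theta_{k,\sigma}=8^\sigma L^{2k}\), define
\[
B_{(k,\sigma),(k',\sigma')}=\frac{\theta_{k,\sigma}\theta_{k',\sigma'}(1-\kappa\sigma\sigma')}{4\Theta^2},
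\qquad
\nu_t(k,\sigma)=|I_{k,\sigma}|\,\theta_{k,\sigma}\,f_t(k,\sigma),
\]
where \(f_t(k,\sigma)=(1+\sigma/2)\{1+t\delta(2\rho-\psi_k(\sigma))\}\) for \(t\in[0,1]\). The matrix \(B\) has rank two. Define \(\psi^t\) by \(\partial_t\log f_t=\delta(2\rho-\psi^t)\), so that \(\psi^t(k,\sigma)=\psi_k(\sigma)+O(\delta)\). Choose \(\delta\) small and then \(L\) large. As in Steps 3 and 4, conditions (R1)--(R3) hold for \(K=1-\kappa\sigma\sigma'\), \(f=f_t\), \(\psi=\psi^t\), and \(\mu_j(k,\sigma)\) proportional to \(|I_{k,\sigma}|\theta_{k,\sigma}^j\).

For a nonempty graph \(H\), let \(Z_H(t)\) be its homomorphism sum with node weights \(\nu_t\) and edge weights \(B\). Let \(F\) be \(H\) with a root added and joined to every node. The normalized summands of \(Z_H(t)\) form the law \eqref{eq:gibbs} for \(F\), so \eqref{eq:stable} gives
\[
\Bigl|\frac{(\log Z_H)'(t)}{\delta\,|V(H)|}-\bigl(2\rho-\mathcal V(F)\bigr)\Bigr|\le\rho .
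\]
Put \(c=1+\delta\rho\). If \(\M\) does not halt, then \(Z_H(1)\ge c^{|V(H)|}Z_H(0)\) for all \(H\). If it halts, Proposition~\ref{prop:encode}(c) gives a graph without isolated nodes for which \(Z_H(0)\ge c^{|V(H)|}Z_H(1)>0\).

Multiply \(\nu_0\) and \(\nu_1\) by a common rational constant so that both have total mass less than one. Assign the remaining masses to one extra block with zero connectivity, and call the resulting models \(W\) and \(W'\). For \(H\) without isolated nodes, \(t(H,W')/t(H,W)=Z_H(1)/Z_H(0)\). Isolated nodes do not change densities, which completes the proof.
\end{proof}

\end{document}
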